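# On the Truncation Error of the Low-Rank Squared Smith Method for Stein Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of an error estimate for the low-rank squared Smith method applied to $X-AXB^T=EF^T$ with $\rho(A)\rho(B)<1$, in exact arithmetic and without restarts. The estimate is the main bound in a preprint of Benner, El Khoury and Sadkane, with the same constants and one correction: the local error of the preceding step is replaced by the accumulated error. The two versions agree for the first two steps. An example shows that the printed version is false from the third step on, and a second example shows that the corrected truncation bound is sharp.

**Key words.** Stein equation; squared Smith iteration; low-rank factor; truncation error; Krylov space.

## 1 Introduction

The Stein equation

$$X-AXB^T=EF^T,\qquad A,B\in\mathbb R^{n\times n},\quad E,F\in\mathbb R^{n\times p},\tag{1}$$

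arises in the control and model reduction of discrete-time systems; see the survey [7]. We assume throughout that the spectral radii satisfy $\rho(A)\rho(B)<1$. The solution is then unique and equals

$$X=\sum_{j\ge0}A^jEF^T(B^j)^T.\tag{2}$$

The squared Smith method [8] doubles the number of summed terms of (2) at each step. For large $n$, the iterates are stored as products of two thin factors, which are compressed after each doubling. Such methods are due to Sadkane [6] for $B=A$, $F=E$, to Li, Weng, Chu and Lin [5], and to Benner, El Khoury and Sadkane [1].

The main error estimate of [1] is its Proposition 3. It bounds the error at step $k$ by a bound for the tail of (2) plus a truncation term, which Proposition 2 of [1] bounds by

$$\delta_k+\gamma_k\delta_{k-1}.\tag{3}$$

Here $\delta_k$ measures the truncation at step $k$ and $\gamma_k$ is a growth factor; both are defined in Section 2. The argument in [1] expands two block Krylov matrices in terms of Hessenberg matrices and singular value decompositions (SVDs), and estimates the four resulting error terms.

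The estimate with (3) cannot be proved as printed, because it is false for $k\ge3$, even with a constant threshold. The purpose of this note is to prove it for all $k$ with (3) replaced by

$$\mu_k=\delta_k+\gamma_k\mu_{k-1},\qquad \mu_0=0.\tag{4}$$

No hypothesis is added and no constant is changed. The proof consists of one identity and two norm inequalities. It compares two consecutive iterates, so the Krylov matrices are never expanded, the Hessenberg matrices are not needed, and the first step requires no separate treatment.

Splitting an error into a propagated part and a local part is a standard device, and we claim no novelty for it. Truncated iterations are analyzed in [3], and compression errors in Smith methods in [2, 5, 6]. The constants $\delta_k$ and $\gamma_k$, the block factorization behind $\gamma_k$, and the estimate of the tail come from [1]. All references to [1] concern the 2012 preprint. We have not compared our argument with the journal version of [1] or with the full texts of [5, 6].

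Section 2 describes the iteration, and Section 3 proves the error and residual estimates. Section 4 shows by two examples that the correction is necessary and that (4) is sharp. Section 5 concludes.

## 2 Low-rank squared Smith approximation

We write $\|\cdot\|$ for the spectral norm and $e_j$ for the canonical basis vectors. The letter $G$ stands for $E$ or $F$. At step $k\ge1$ we set $m=2^{k-1}$ and

$$\Phi_k(M)=M+A^mM(B^m)^T.$$

The partial sums $X_k=\sum_{j<2^k}A^jEF^T(B^j)^T$ satisfy $X_0=EF^T$ and $X_k=\Phi_k(X_{k-1})$.

The low-rank iteration starts from $Z_0^E=E$ and $Z_0^F=F$. Step $k$ forms

$$W_k^E=(Z_{k-1}^E,\ A^mZ_{k-1}^E),\qquad W_k^F=(Z_{k-1}^F,\ B^mZ_{k-1}^F)$$

and discards singular values below a threshold $\mathrm{tol}_k$:

$$W_k^G=\widehat W_k^G+\Delta_k^G,\qquad \widehat W_k^G=U_k^GS_k^G(V_k^G)^T,\qquad \|\Delta_k^G\|\le \mathrm{tol}_k.\tag{5}$$

The new factors are $Z_k^G=\widehat W_k^GV_k^F$. Put $Y_k=Z_k^E(Z_k^F)^T$. Since $\widehat W_k^FV_k^F(V_k^F)^T=\widehat W_k^F$, we have

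$$\Phi_k(Y_{k-1})=W_k^E(W_k^F)^T,\qquad Y_k=\widehat W_k^E(\widehat W_k^F)^T.\tag{6}$$

Let $\mathbb Q_j^E$ and $\mathbb Q_j^F$ be orthonormal bases of $\operatorname{range}(E,AE,\dots,A^{j-1}E)$ and $\operatorname{range}(F,BF,\dots,B^{j-1}F)$. Truncating an SVD does not enlarge the range, so by induction

$$\operatorname{range}(Z_k^G)\subseteq\operatorname{range}(W_k^G)\subseteq\operatorname{range}(\mathbb Q_{2^k}^G).\tag{7}$$

The constants in (3) and (4) are $\delta_0=0$ and, for $k\ge1$,

$$\delta_k=(\|S_k^E\|+\|S_k^F\|)\,\mathrm{tol}_k+\mathrm{tol}_k^2,\qquad 
\gamma_k=\|(\mathbb Q_m^E,\,A^m\mathbb Q_m^E)\|\;\|(\mathbb Q_m^F,\,B^m\mathbb Q_m^F)\|.$$

**Remark 2.1.** This is the iteration (21)–(24) of [1]. There the SVD is applied to the coordinate matrix $(\mathbb Q_{2^k}^G)^TW_k^G$, which by (7) gives the same $S_k^G$, $V_k^G$ and $Z_k^G$. The Arnoldi relation $A\mathbb Q_j^E=\mathbb Q_{j+1}^E\underline{\mathbb H}_j^E$ yields

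$$(\mathbb Q_m^E,\,A^m\mathbb Q_m^E)=\mathbb Q_{2m}^E\left(\begin{pmatrix}I\\0\end{pmatrix},\ \underline{\mathbb H}_{2m-1}^E\cdots\underline{\mathbb H}_m^E\right),$$

and likewise for $F$. Hence $\gamma_k$ is exactly the product of norms in formula (29) of [1]. The implementation in [1] discards equally many singular values from both factors. Our estimates do not require this, but both examples of Section 4 respect it.

## 3 Error and residual estimates

### 3.1 Estimation of the error

Choose $\rho_a>\rho(A)$ and $\rho_b>\rho(B)$ with $\rho_a\rho_b<1$, and set

$$C_a=\max_{|z|=\rho_a}\|(zI-A)^{-1}\|,\qquad C_b=\max_{|z|=\rho_b}\|(zI-B)^{-1}\|.$$

Cauchy's formula $A^j=\frac1{2\pi \mathrm i}\oint_{|z|=\rho_a}z^j(zI-A)^{-1}dz$ (see [4]) gives $\|A^j\|\le C_a\rho_a^{j+1}$. In the same way, $\|B^j\|\le C_b\rho_b^{j+1}$. Summing over the terms $j\ge2^k$ of (2) proves the following.

**Proposition 1.** *For $k\ge0$,*

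$$\|X-X_k\|\le\tau_k:=\frac{C_aC_b\|EF^T\|}{1-\rho_a\rho_b}\,(\rho_a\rho_b)^{2^k+1}.$$

We turn to the truncation error $R_k=X_k-Y_k$, for which $R_0=0$.

**Proposition 2.** *For $k\ge1$,*

$$\|R_k\|\le\delta_k+\gamma_k\|R_{k-1}\|.\tag{8}$$

*Consequently $\|R_k\|\le\mu_k$ for all $k\ge0$, with $\mu_k$ defined by (4).*

*Proof.* By (6) and the linearity of $\Phi_k$,

$$R_k=\Phi_k(R_{k-1})+D_k,\qquad D_k=W_k^E(W_k^F)^T-\widehat W_k^E(\widehat W_k^F)^T.\tag{9}$$

By (5), $D_k=\widehat W_k^E(\Delta_k^F)^T+\Delta_k^E(\widehat W_k^F)^T+\Delta_k^E(\Delta_k^F)^T$, so $\|D_k\|\le\delta_k$.

Both $X_{k-1}$ and, by (7), $Y_{k-1}$ have their columns in $\operatorname{range}(\mathbb Q_m^E)$ and their rows in $\operatorname{range}(\mathbb Q_m^F)$. Thus $R_{k-1}=\mathbb Q_m^EN(\mathbb Q_m^F)^T$ with $\|N\|=\|R_{k-1}\|$, and

$$\Phi_k(R_{k-1})=(\mathbb Q_m^E,\,A^m\mathbb Q_m^E)\begin{pmatrix}N&0\\0&N\end{pmatrix}(\mathbb Q_m^F,\,B^m\mathbb Q_m^F)^T$$

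has norm at most $\gamma_k\|R_{k-1}\|$. ∎

The triangle inequality now gives the main estimate.

**Proposition 3.** *For $k\ge0$,*

$$\|X-Z_k^E(Z_k^F)^T\|\le\frac{C_aC_b\|EF^T\|}{1-\rho_a\rho_b}\,(\rho_a\rho_b)^{2^k+1}+\mu_k,
\qquad \mu_k=\sum_{i=1}^k\delta_i\,\gamma_{i+1}\cdots\gamma_k.$$

**Remark 3.1.** Inequality (8) gives the printed bound (3) whenever $\|R_{k-1}\|\le\delta_{k-1}$. This holds for $k=1,2$, and whenever nothing is discarded before step $k-1$. The argument in [1] tacitly assumes the latter situation. It uses the SVD computed at step $k-1$ as a decomposition of the exact Krylov matrix, whereas it is a decomposition of $W_{k-1}^G$, which has already undergone the earlier truncations.

**Remark 3.2.** We have $1\le\gamma_k^2\le(1+\|A^m\|^2)(1+\|B^m\|^2)$. If $\rho(A)<1$ and $\rho(B)<1$, then $\kappa=\prod_{k\ge2}\gamma_k$ is therefore finite, and $\mu_k\le\kappa(\delta_1+\dots+\delta_k)$ for all $k$.

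### 3.2 Estimation of the residual

Let $\Gamma_k=EF^T+AY_kB^T-Y_k$. Substituting $Y_k=X_k-R_k$ and telescoping the sum $X_k$, we find

$$\Gamma_k=A^{2^k}EF^T(B^{2^k})^T+R_k-AR_kB^T.$$

Proposition 2 then gives the following bound.

**Proposition 4.** *For $k\ge0$,*

$$\|\Gamma_k\|\le\|A^{2^k}EF^T(B^{2^k})^T\|+(1+\|A\|\|B\|)\,\mu_k.$$

**Remark 3.3.** The first term is at most $\|EF^T\|\|A^{2^k}\|\|B^{2^k}\|$. It cannot be replaced by $\|E\|\|F\|\|A^{2^k}(B^{2^k})^T\|$, as is done in [1, Proposition 4]. For $A=B^T=\frac12e_2e_1^T$, $E=e_1$ and $F=e_2$, we have $AB^T=0$ and $\mu_0=0$, but $\|\Gamma_0\|=\frac14$.

## 4 Examples

The results of this section are not used in Section 3. They show that Proposition 3 is the appropriate form of the estimate.

### 4.1 Failure of the printed bound

Let $0<\varepsilon\le10^{-2}$ and $n\ge9$. Define the nilpotent matrix $A$ by

$$Ae_3=\varepsilon^{-2}e_4,\qquad Ae_n=0,\qquad Ae_j=\varepsilon e_{j+1}\quad(j\ne3,n).$$

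Take $B=A$, $E=F=e_1$, $\rho_a=\rho_b=2\varepsilon$, and $\mathrm{tol}_k=2\varepsilon$ for all $k$. The Arnoldi process produces $e_1,\dots,e_n$ up to sign, without early breakdown.

**Proposition 5.** *For these data and every $k\ge3$ with $2^k<n$,*

$$\|X-Y_k\|\ge1,\qquad \|X_k-Y_k\|\ge1,\qquad \tau_k+\delta_k+\gamma_k\delta_{k-1}<9\varepsilon.$$

*Proof.* The vector $A^je_1$ equals $\varepsilon^je_{j+1}$ for $j\le2$, and $\varepsilon^{j-3}e_{j+1}$ for $3\le j<n$. If $m$ is a power of two, then $A^me_1$ is therefore orthogonal to $e_1$ and has norm at most $\varepsilon$. By induction, each step discards this new column, so

$$Y_k=e_1e_1^T,\qquad \delta_k=4\varepsilon+4\varepsilon^2\qquad(k\ge1).$$

Since $A^3e_1=e_4$, the $(4,4)$ entries of $X$ and $X_k$ equal $1$. This proves the first two inequalities.

The norm $\|A^j\|$ is the largest product of $j$ consecutive weights of $A$, so $\|A^j\|\le\varepsilon^{j-3}$ for all $j\ge0$. For $k\ge3$ we have $m\ge4$, whence $\gamma_k\le1+\|A^m\|^2\le1+\varepsilon^2$ and

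$$\delta_k+\gamma_k\delta_{k-1}\le(2+\varepsilon^2)(4\varepsilon+4\varepsilon^2)<8.1\,\varepsilon.$$

The Neumann series gives $C_a=C_b\le\sum_{j\ge0}\varepsilon^{j-3}(2\varepsilon)^{-j-1}=\varepsilon^{-4}$. Hence

$$\tau_k\le\frac{\varepsilon^{-8}(4\varepsilon^2)^9}{1-4\varepsilon^2}<0.1\,\varepsilon.\qquad∎$$

Since $\varepsilon$ can be arbitrarily small, Propositions 2 and 3 of [1] remain false if their bounds are multiplied by any absolute constant.

### 4.2 Sharpness of the corrected bound

**Proposition 6.** *Let $1\le i\le k$, $g_{i+1},\dots,g_k\ge1$ and $0<\theta<1$. There are nilpotent matrices $A,B$, vectors $E,F$ and thresholds such that $\gamma_l=g_l$ for $i<l\le k$ and*

$$\|X-Y_k\|=\|R_k\|>\theta\,\delta_i\,\gamma_{i+1}\cdots\gamma_k.$$

*The $\delta_l$ with $l\ne i$ can be made arbitrarily small without changing the iterates. In particular, $\|R_k\|/\mu_k$ can be arbitrarily close to $1$.*

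*Proof.* Let $0<t<\frac12$ and $s=\sqrt{1-t^2}$. For $1\le l\le k$ define nonsingular $2\times2$ matrices as follows:

- for $l<i$, $M_l^E=M_l^F=I$;
- for $l=i$, $M_i^E=\operatorname{diag}(1/t,1)$ and $M_i^F=\operatorname{diag}(2,1)\begin{pmatrix}t&s\\-s&t\end{pmatrix}$;
- for $l>i$, $M_l^E=\operatorname{diag}(1,g_l)$ and $M_l^F=I$.

Let $n=2^k$ and $K^G=M_k^G\otimes\cdots\otimes M_1^G$. Let $J$ be the shift with $Je_j=e_{j+1}$ and $Je_n=0$, and set

$$A=K^EJ(K^E)^{-1},\quad E=K^Ee_1,\qquad B=K^FJ(K^F)^{-1},\quad F=K^Fe_1.$$

Then $A^n=B^n=0$, so $X=X_k$.

Let $x_l$ be the first column of $M_l^E$, and put $u_l=x_k\otimes\cdots\otimes x_{l+1}$. For $m=2^{l-1}$, the range of $\mathbb Q_m^E$ is $u_l\otimes x_l\otimes\mathbb R^m$, and the definition of $A$ gives

$$Z=u_l\otimes x_l\otimes Z'\quad\Longrightarrow\quad(Z,A^mZ)=u_l\otimes M_l^E\otimes Z'\tag{10}$$

for every matrix $Z'$ with $m$ rows. The analogous statements hold for $B$ and $F$. For $l>i$ we have $x_l=e_1$, so (10) yields $\gamma_l=\|M_l^E\|\|M_l^F\|=g_l$. It also shows that doubling preserves full column rank.

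Choose the thresholds before step $i$ so small that nothing is discarded. By (10) and induction, $W_i^G=u_i\otimes M_i^G\otimes O$, with the same unit vector $u_i$ and the same orthogonal matrix $O$ for both $G$. The singular values of $W_i^E$ are $1/t$ and $1$, and those of $W_i^F$ are $2$ and $1$, each with multiplicity $2^{i-1}$.

Take $\mathrm{tol}_i=1+t$, which discards exactly the singular values equal to $1$. Then $\delta_i=(1/t+2)(1+t)+(1+t)^2$, and

$$R_i=D_i=u_iu_i^T\otimes D\otimes I,\qquad 
D=\begin{pmatrix}2&-s/t\\2s&t\end{pmatrix}-\begin{pmatrix}2&0\\0&0\end{pmatrix}.$$

The matrix $(V_i^E)^TV_i^F$ is $t$ times an orthogonal matrix, so both factors $Z_i^G$ have full column rank. Sufficiently small later thresholds therefore discard nothing, and (9) and (10) give

$$R_k=\operatorname{diag}(1,g_k)\otimes\cdots\otimes\operatorname{diag}(1,g_{i+1})\otimes D\otimes I.$$

Hence $\|R_k\|\ge(s/t)\,g_{i+1}\cdots g_k$. Since $s/(t\delta_i)\to1$ as $t\to0$, the claimed inequality holds for small $t$. Finally, with $t$ fixed, $\delta_l\to0$ as $\mathrm{tol}_l\to0$ for each $l\ne i$. ∎

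Thus the coefficient of $\delta_i$ in $\mu_k$ cannot be replaced by any smaller function of $\gamma_{i+1},\dots,\gamma_k$.

## 5 Conclusions

The error estimate for the unrestarted low-rank squared Smith iteration follows from the single recurrence (9), together with the fact that the error stays in the Krylov spaces of the method. This gives the bound of [1] with its original constants, once $\delta_{k-1}$ is replaced by $\mu_{k-1}$. The bound as printed holds for the first two steps and can fail afterwards, whereas the corrected truncation bound holds at every step and is sharp. Rounding errors and restarts are not covered by this analysis.
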